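# Sharp Mini-Batch Error Bounds for the Stein Neural Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a norm-constrained neural sampler in dimension $d$, trained by minimizing the empirical kernelized Stein discrepancy (KSD) on $n$ noise draws. Hu et al. (2018) bounded its error by $O(2^dd/\sqrt n)$. For smooth kernels and Lipschitz scores, we show that the trained sampler has KSD at most twice the best in its class plus $O(d/n)$. With the Gaussian or inverse multiquadric kernel, the explicit factor $d$ disappears for Gaussian targets and logistic regression posteriors, but it is necessary for some strongly log-concave targets. Under the original hypotheses, we reduce $2^dd$ to $d$. Lower bounds match our general upper bounds up to constants for linear generators, and up to powers of $\log\log d$ for ReLU generators of any fixed depth.

## 1 Introduction

Bayesian computation often requires samples from a density whose normalizing constant is unavailable. One approach trains a neural network to turn simple noise into such samples. The KSD is a convenient training loss because it involves the target only through its score. Hu et al. (2018) introduced the resulting method, the KSD neural sampler.

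A flexible generator can fit its batch of noise and still perform badly on fresh noise. Theorem 1 of Hu et al. bounds this error by a multiple of $2^dd\,R\sqrt{D/n}$, where $D$ is the depth and $R$ is the noise radius times the product of the layer norms. General-purpose inequalities (Maurer, 2016; Maurer and Pontil, 2019; Ni and Huo, 2024) avoid the exponential factor. They still give the rate $n^{-1/2}$, and they do not tell us which dependence on $n$ and $d$ is necessary.

Write $\kappa$ for the smallest KSD in the generator class. Our contributions are as follows.

- **A fast rate.** The error is $O(r\sqrt\kappa+r^2)$. For Lipschitz Stein features and fixed depth, $r$ has order $R\min\{\sqrt{d/n},(\log n)^{-D/2}\}$.
- **A dimension-free fast rate.** For standard kernels and scores built from low-dimensional projections, $d$ is replaced by the dimension of the projections.
- **Nearly matching lower bounds.** They hold for genuine Stein kernels and for every empirical minimizer. In particular, the optimal dimension factor in the theorem of Hu et al. is $d$, up to a factor $(\log\log d)^{2D-2}$.

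Section 2 fixes notation. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses related work. All proofs are in the supplementary material.

## 2 Background

Constants $C,c>0$ are universal, while $C_D,c_D>0$ depend only on $D$. Their values may change between lines. Unmarked norms are Euclidean, Hilbert or operator norms.

**Kernelized Stein discrepancy.** Let $q$ be a positive $C^1$ density on $\mathbb R^d$ with score $S_q=\nabla\log q$. Let $k$ be a $C^2$ positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Define
$$\xi(x)=S_q(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d,\qquad u_q(x,y)=\langle\xi(x),\xi(y)\rangle .$$
Then $\mathrm{KSD}(p,q)=\|\mathbb E_p\xi\|^2$ (Liu et al., 2016; Chwialkowski et al., 2016). Like Hu et al., we use this name for the squared quantity. Any feature map with the same inner products may replace $\xi$.

**Norm-constrained generators.** Let $\sigma$ be 1-Lipschitz, positively homogeneous and applied coordinatewise, such as the ReLU. Let $\mathcal N_d$ be the class of networks
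$$G(z)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1z))\in\mathbb R^d,\qquad \|W_j\|_F\le M_j,$$
of arbitrary widths. The noise $z\sim p_z$ has any dimension and satisfies $\|z\|\le B$. Put $R=B\prod_jM_j$, so that $\|G(z)\|\le R$. These are the norm constraints of Hu et al.

Let $\{G_\theta:\theta\in\Theta\}\subset\mathcal N_d$, with $\Theta$ a compact set of weights. Let $\mathcal X$ be a compact convex subset of the ball of radius $R$ that contains $0$ and all generated points. Define
$$\omega(h)=\sup\{\|\xi(x)-\xi(y)\|:x,y\in\mathcal X,\ \|x-y\|\le h\}.$$
Convexity gives $\omega(ah)\le(1+a)\omega(h)$ for $a>0$.

**Standard kernels.** We call the Gaussian kernel $e^{-\|x-y\|^2/2\ell^2}$ and the inverse multiquadric kernels $(1+\|x-y\|^2/\ell^2)^{-\beta}$, $0<\beta<1$, *standard*. Each equals $\mathbb E\,e^{iw\cdot(x-y)}$ with $w=\sqrt V g/\ell$, where $g\sim N(0,I_d)$ is independent of $V$. Here $V=1$ or $V/2\sim\mathrm{Gamma}(\beta,1)$, respectively. We may therefore take
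$$\xi(x)=(S_q(x)+iw)e^{iw\cdot x}\in L^2(w;\mathbb C^d).\tag{1}$$
Suppose $S_q$ is $H$-Lipschitz and $\bar S=\sup_{\mathcal X}\|S_q\|$. Then $|e^{iw\cdot x}-e^{iw\cdot y}|\le|w\cdot(x-y)|$ gives
$$\omega(h)\le C\Lambda h,\qquad \Lambda=H+\bar S/\ell+\sqrt d/\ell^2.\tag{2}$$

## 3 Upper bounds for the KSD neural sampler

### 3.1 Methodology

Draw $z_1,\dots,z_n$ independently from $p_z$, with $n\ge2$. Write $P_n$ and $P$ for empirical and population averages. Set $\bar\xi_\theta=P_n\,\xi\circ G_\theta$ and $\mu_\theta=P\,\xi\circ G_\theta$. The population and training losses are
$$\mathrm{KSD}(\theta)=\|\mu_\theta\|^2,\qquad \widehat{\mathrm{KSD}}(\theta)=\frac1{n(n-1)}\sum_{i\ne j}u_q(G_\theta(z_i),G_\theta(z_j)).$$
Let $\theta^*$ and $\hat\theta$ be any minimizers of these two losses, respectively, and let $\kappa=\mathrm{KSD}(\theta^*)$. Expanding squares gives
$$\widehat{\mathrm{KSD}}(\theta)=\|\bar\xi_\theta\|^2-\frac1{2n^2(n-1)}\sum_{i\ne j}\|\xi(G_\theta(z_i))-\xi(G_\theta(z_j))\|^2.\tag{3}$$
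We obtain fast rates by controlling the vector $\bar\xi_\theta-\mu_\theta$ uniformly in $\theta$ before squaring.

### 3.2 Mini-batch error bound

The relevant length scale is
$$\rho_n=R\min\left\{\sqrt{\frac{d+D}{n}},\ \Big(\frac{64D}{\log n}\Big)^{D/2}\right\}\ \ge\ \frac R{\sqrt n}.$$

**Theorem 1.** *Let $t\ge1$.*

*(a) Put $r=\omega(\rho_n+R\sqrt{t/n})$. With probability at least $1-e^{-t}$,*
$$|\widehat{\mathrm{KSD}}(\theta)-\mathrm{KSD}(\theta)|\le C\big(r\sqrt{\mathrm{KSD}(\theta)}+r^2\big)\quad\text{for all }\theta\in\Theta,\tag{4}$$
$$\big(\mathrm{KSD}(\hat\theta)-\kappa\big)+|\widehat{\mathrm{KSD}}(\hat\theta)-\kappa|\le C\big(r\sqrt\kappa+r^2\big).\tag{5}$$

*(b) Suppose that $|u_q|\le K$ and $|u_q(x,y)-u_q(x',y)|\le L\|x-x'\|_1$ on $\mathcal X$. With probability at least $1-e^{-t}$, the left sides of (4) and (5) are all at most*
$$C\big(L\sqrt d\,\rho_n+K\sqrt{t/n}\big).$$

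**Remark.** Part (b) is the setting of Hu et al., whose proof uses boundedness implicitly. It replaces their factor $2^dd\sqrt D$ by $\sqrt{d(d+D)}$. For a standard kernel and a Lipschitz score, part (a) and (2) give
$$\mathrm{KSD}(\hat\theta)\le2\kappa+C\Lambda^2R^2\,\frac{d+D+t}{n}.$$
Inequality (4) also gives $\mathrm{KSD}(\theta)\le2\widehat{\mathrm{KSD}}(\theta)+Cr^2$ for every $\theta\in\Theta$, so it applies when optimization is inexact.

### 3.3 Removing the dimension

**Theorem 2.** *Let $k$ be standard, and suppose that the score is a finite sum*
$$S_q(x)=Ax+\sum_j\Phi_j(\Pi_jx),$$
*where $\Pi_j\in\mathbb R^{d_1\times d}$, $\|\Pi_j\|\le1$, and each $\Phi_j:\mathbb R^{d_1}\to\mathbb R^d$ is Lipschitz. Define $\Lambda$ by (2) with $H=\|A\|+\sum_j\mathrm{Lip}(\Phi_j)$. For $t\ge1$, both (4) and (5) hold with probability at least $1-e^{-t}$, with*
$$r=\Lambda R\sqrt{(d_1+D+t)/n}.$$

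**Remark.** Gaussian targets have $d_1=1$, as do logistic regression posteriors with a Gaussian prior. Mixtures of $d_1$ Gaussians with a common covariance also qualify. The bound has no other explicit dimension factor, although $R$ and $\Lambda$ may grow with $d$ in an application.

## 4 Lower bounds for the KSD neural sampler

### 4.1 Methodology

We construct generators that write a binary label into each output. The Stein feature map reads this label, so a generator can lower its training loss by giving favorable labels to frequently sampled noise values.

An *instance* consists of a target, a kernel, a noise distribution and a finite set $\Theta$ of depth-$D$ ReLU networks with $B\prod_jM_j\le R$. Call it *$(\gamma,r)$-hard* if $\gamma/2\le\sqrt\kappa\le2\gamma$ and, with probability at least $0.9$, every empirical minimizer satisfies
$$\mathrm{KSD}(\hat\theta)-\kappa\ge c_D(\gamma r+r^2),\qquad \kappa-\widehat{\mathrm{KSD}}(\hat\theta)\ge c_D\,\gamma\min\{\gamma,r\}.\tag{6}$$

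### 4.2 Standard kernels and log-concave targets

**Theorem 3.** *Let $d,n\ge C_D$ and $R\ge C_D(d+\log n)^{2D-1}$, and put $r=\rho_n/(\log n)^{2D-2}$. Fix any standard kernel with $\ell\ge r+\sqrt{d+\log n}$, and any $\gamma$ with*
$$R/\sqrt n+r^2/\ell\le\gamma\le\ell .$$
*There is a $(\gamma,r)$-hard instance with this kernel for which $\frac12I\preceq-\nabla^2\log q\preceq\frac32I$ and $\omega(h)\le Ch$ for all $h$.*

**Remark.** For $D=1$, this matches (5) up to constants. For large $n$, it allows $\kappa\asymp R^2/n$ while forcing $\mathrm{KSD}(\hat\theta)\ge c\,dR^2/n$. Thus Theorem 2 does not extend to all well-conditioned log-concave targets.

### 4.3 General kernels

Allowing other kernels removes the loss in $n$ at every depth.

**Theorem 4.** *Let $d,n\ge C_D$, $R>0$ and $\gamma\ge R/\sqrt n$, and put $r=\rho_n/(\log\log d)^{2D-2}$. There is a $(\gamma,r)$-hard instance with a Gaussian target, a smooth kernel and $\omega(h)\le h$ for all $h$.*

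*For $\gamma=R$, the instance satisfies the hypotheses of Theorem 1(b) with $K=4R^2$ and $L=2R/\sqrt d$. Both errors in (6) are then at least*
$$c_D\,L\sqrt d\,\rho_n/(\log\log d)^{2D-2}.$$

Rescaling the kernel gives any other value of the Lipschitz constant. For large $n$, the last expression has order $LRd/(\sqrt n\,(\log\log d)^{2D-2})$.

## 5 Related work

The closest result is Theorem 1 of Hu et al. (2018). Dziugaite et al. (2015) proved an analogous bound for generators trained with the maximum mean discrepancy (MMD). Maurer and Pontil (2019) and Ni and Huo (2024) bound uniform deviations of nonlinear and kernel statistics by Gaussian complexities. Their bounds do not improve as $\kappa$ decreases. Fisher et al. (2021) prove consistency of KSD transport when the population objective is nearly minimized.

Briol et al. (2019), Barp et al. (2019) and Oates (2022) study minimum discrepancy estimation from data. Chai et al. (2026) prove oracle inequalities under kernel losses for scalar-output conditional generators of bounded size. Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026) give minimax bounds for estimating the KSD of a single distribution. Our lower bounds concern the cost of selecting a generator.

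Several of our techniques come from learning theory. The form of (5) is that of an optimistic rate (Srebro et al., 2010). Lemma 2 is a case of the chain rule of Maurer (2014). The first branch of $\rho_n$ follows by combining it with the bound of Golowich et al. (2018) and Chevet's inequality.

The second branch refines the truncation and covering argument of Magen and Shamir (2023). For Lipschitz functions of a Frobenius-bounded linear map, they place the sample complexity between $e^{c/\epsilon^2}$ and $(1/\epsilon)^{C/\epsilon^2}$. Lemma 3 closes this gap and gives $e^{CD\epsilon^{-2/D}}$ at depth $D$.

Encoding an index together with a label vector in the output is also an idea from Magen and Shamir. Related constructions appear in Feldman (2016) and Schliserman and Koren (2024). The latter obtain a sample complexity linear in the output dimension for convex losses and a norm ball around a reference matrix. Here we realize the encoding in deep networks with norms measured from zero, and decode it through a Stein operator.

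## 6 Conclusion

The mini-batch error of the KSD neural sampler is $O(r\sqrt\kappa+r^2)$, where $r$ is the modulus of the Stein features at scale $\rho_n$. For Lipschitz features, the bound on the excess KSD is sharp for linear generators and nearly sharp at each fixed depth, over the stated range of $\kappa$.

We have not determined the optimal dependence on $D$ or removed the logarithmic gaps for $D\ge2$. The lower bounds are worst-case statements: the instances may depend on $n$, and $\Theta$ is a chosen subset of the norm ball.

# Supplementary Materials

## S.1 Proof of Theorem 1

For a bounded set $T$ in Euclidean space, let $\mathfrak G(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. For a function class, $\mathfrak G$ refers to its set of values on $z_1,\dots,z_n$.

Besides symmetrization, Gaussian concentration and McDiarmid's inequality, we use the following results. The last three are in Vershynin (2018, Chapters 7 and 8).

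- **Golowich et al. (2018, Theorem 1).** For independent random signs $\epsilon_i$,
$$\mathbb E\sup_{f\in\mathcal N_1}\sum_i\epsilon_if(z_i)\le(\sqrt{2D\log2}+1)\prod_jM_j\,\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$
- **Talagrand's comparison.** A centered process with $\|Y_x-Y_{x'}\|_{\psi_2}\le\|x-x'\|$ satisfies $\mathbb E\sup_TY_x\le C\mathfrak G(T)$.
- **Sudakov minoration.** The set $T$ contains an $\epsilon$-net of log-cardinality at most $C\mathfrak G(T)^2/\epsilon^2$.
- **Sudakov–Fernique.** A 1-Lipschitz image of $T$ has Gaussian width at most $\mathfrak G(T)$.

**Lemma 1.** *For every output dimension $d'$, we have $\mathfrak G(\mathcal N_{d'})\le CR\sqrt{n(d'+D)}$.*

*Proof.* A scalar Gaussian can be written $g_i=\epsilon_i|g_i|$, and homogeneity gives $g_if(z_i)=\epsilon_if(|g_i|z_i)$. The bound of Golowich et al. therefore yields $\mathfrak G(\mathcal N_1)\le CR\sqrt{nD}$.

Now let $g_i\sim N(0,I_{d'})$. If $D=1$, the width is $M_1\mathbb E\|\sum_ig_iz_i^\top\|_F\le R\sqrt{nd'}$.

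If $D\ge2$, the columns $a_l$ of $W_D$ and the rows $b_l$ of $W_{D-1}$ satisfy $\sum_l\|a_l\|\|b_l\|\le M_DM_{D-1}$. Hence each network is a convex combination of maps $vf$ with $\|v\|=1$ and $f\in\mathcal N_1$. It remains to bound $\mathbb E\sup_{\|v\|=1}Z_v$, where
$$Z_v=\sup_{f\in\mathcal N_1}\sum_i\langle g_i,v\rangle f(z_i).$$
Since $Z_v$ is a seminorm in $v$, its supremum is at most twice its maximum on a $\frac12$-net of size at most $5^{d'}$. Each $Z_v$ has mean at most $CR\sqrt{nD}$ and is $R\sqrt n$-Lipschitz in the Gaussians. Gaussian concentration and a union bound finish the proof. ∎

**Lemma 2** (cf. Maurer, 2014). *Let $F$ be Hilbert-valued and 1-Lipschitz, with $F(0)=0$. For a bounded set $T$ of $n$-tuples in its domain and independent $g_i\sim N(0,1)$,*
$$\mathbb E\sup_{x\in T}\Big\|\sum_ig_iF(x_i)\Big\|\le C\mathfrak G(T)+\sup_{x\in T}\|x\|.$$

*Proof.* Let $Y_x=\|\sum_ig_iF(x_i)\|$, so that $\mathbb EY_x\le\|x\|$. We have
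$$|Y_x-Y_{x'}|\le\Big\|\sum_ig_i(F(x_i)-F(x_i'))\Big\|.$$
The right side has mean at most $\|x-x'\|$ and is $\|x-x'\|$-Lipschitz in $g$. Its $\psi_2$ norm is thus at most $C\|x-x'\|$. Apply Talagrand's comparison to $Y_x-\mathbb EY_x$. ∎

**Lemma 3.** *With $f$ ranging over all real 1-Lipschitz functions on $\mathbb R^d$,*
$$\mathbb E\sup_{f,\ G\in\mathcal N_d}|(P_n-P)f\circ G|\le CR\,(64D/\log n)^{D/2}.$$

*Proof.* Normalize $B=M_j=1$ and $f(0)=0$. Put $p=\lfloor\log n/(32D)\rfloor$. The claim is trivial if $p=0$. Otherwise let $\delta=p^{-D/2}$, and note that
$$n^{-1/64}\le\delta\le(64D/\log n)^{D/2}.$$

*Covering the image of one network.* Let $\|W\|_F\le1$, with singular values $s_1\ge s_2\ge\cdots$, padded by zeros. Put $l=4p$ and $\epsilon=l^{-1/2}$, so that $s_{l+1}\le\epsilon$.

Take a maximal $\epsilon$-separated subset of the ellipsoid with semi-axes $s_1,\dots,s_l$. The open balls of radius $\epsilon/2$ around its points are disjoint, and they lie in the ellipsoid with semi-axes $2s_j+\epsilon$. By volume comparison and the AM–GM inequality, their number is at most
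$$\prod_{j\le l}(2+4s_j\sqrt l)\le6^l.$$
Thus $W$ maps the unit ball into a union of $6^{4p}$ balls of radius $2\epsilon=p^{-1/2}$. The activation maps any ball into a ball of the same radius. Iterating, the image of the unit ball under any network is covered by $6^{4pD}\le n^{1/4}$ balls of radius $\delta$.

*Covering the class.* Keep only the largest $d'=\lceil\delta^{-2}\rceil$ singular values of $W_D$. This shows that $f\circ G$ is uniformly within $\delta$ of some $f'\circ G'$, where $G'\in\mathcal N_{d'}$, $f'$ is 1-Lipschitz and $f'(0)=0$.

By Lemma 1 and Sudakov minoration, $\mathcal N_{d'}$ contains a $\delta$-net in $L^2(P_n)$ of log-cardinality at most $C(d'+D)/\delta^2$. Fix a member of this net and cover its image as above. The values of $f'$ at the centers, rounded to multiples of $\delta$, determine $f'$ on the image to within $C\delta$. There are at most $(C/\delta)^{n^{1/4}}$ such lists of values.

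Consequently, $\{f\circ G\}$ has a $C\delta$-net in $L^2(P_n)$ of log-cardinality at most $C\sqrt n$. Its members are bounded by one. Symmetrization and the maximal inequality for a finite class bound the expectation by $C\delta+Cn^{-1/4}\le C\delta$. ∎

**Proof of Theorem 1(a).** Put $h=\rho_n+R\sqrt{t/n}$, so that $r=\omega(h)$. On a maximal $h$-separated subset of $\mathcal X$, the map $\xi$ is $(2r/h)$-Lipschitz. Kirszbraun's theorem extends this restriction to a map $F:\mathbb R^d\to\mathcal H^d$ with the same Lipschitz constant. Then $\|F-\xi\|\le3r$ on $\mathcal X$.

Let $Z=\sup_\theta\|(P_n-P)F\circ G_\theta\|$. Gaussian symmetrization and Lemmas 1 and 2, applied to $F-F(0)$, give
$$\mathbb EZ\le C(r/h)R\sqrt{(d+D)/n}.$$
Lemma 3, applied to the functions $\langle v,F\rangle$ with $\|v\|\le1$, gives the other branch of $\rho_n$. Hence $\mathbb EZ\le C(r/h)\rho_n$.

Changing one $z_i$ changes $Z$ by at most $4Rr/(hn)$. By McDiarmid's inequality, $Z\le Cr$ with probability at least $1-e^{-t}$. On that event,
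$$\sup_\theta\|\bar\xi_\theta-\mu_\theta\|\le Cr.\tag{7}$$
Also, (3) and $\omega(2R)\le3\sqrt n\,\omega(R/\sqrt n)$ give
$$0\le\|\bar\xi_\theta\|^2-\widehat{\mathrm{KSD}}(\theta)\le\omega(2R)^2/(2n)\le Cr^2.\tag{8}$$
Together, (7) and (8) prove (4).

By (8) and the minimality of $\hat\theta$, we have $\|\bar\xi_{\hat\theta}\|^2\le\|\bar\xi_{\theta^*}\|^2+Cr^2$. Then (7) gives $\|\mu_{\hat\theta}\|\le\sqrt\kappa+Cr$. Squaring and applying (4) at $\hat\theta$ proves (5). ∎

**Proof of Theorem 1(b).** Let $Z=\sup_\theta|\widehat{\mathrm{KSD}}(\theta)-\mathrm{KSD}(\theta)|$. The left side of (5) is at most $3Z$.

A U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963). By Jensen's inequality, $\mathbb EZ$ is at most the expected uniform deviation of one such mean. The function $u_q$ is $\sqrt{2d}L$-Lipschitz on $\mathcal X^2$. By Lemma 1, the class $(z,z')\mapsto(G_\theta(z),G_\theta(z'))$ has width at most $CR\sqrt{n(d+D)}$. Symmetrization and Lemma 2 give
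$$\mathbb EZ\le CL\sqrt d\,R\sqrt{(d+D)/n}.$$

For the other branch, write $\|\bar\xi_\theta\|^2-\|\mu_\theta\|^2=(P_n-P)f\circ G_\theta$ with $f=\langle\bar\xi_\theta+\mu_\theta,\xi(\cdot)\rangle$. This function is $2L\sqrt d$-Lipschitz on $\mathcal X$ and extends to $\mathbb R^d$ with the same constant. Lemma 3 is uniform in $f$, so it applies. The correction term in (3) is at most $2K/n$.

Thus $\mathbb EZ\le CL\sqrt d\,\rho_n+2K/n$. McDiarmid's inequality, with differences $4K/n$, completes the proof. ∎

## S.2 Proof of Theorem 2

Put $\epsilon_n=R\sqrt{(d_1+D)/n}$ and $\tilde S=S_q-S_q(0)$. On $\mathcal X$, we have $\|\tilde S\|\le\min\{2\bar S,HR\}$. Consider the class
$$\mathcal S=\{\langle v,\tilde S\circ G_\theta\rangle:\|v\|\le1,\ \theta\in\Theta\}.$$
We have $\langle v,AG_\theta\rangle\in\|A\|\,\mathcal N_1$ and $\Pi_jG_\theta\in\mathcal N_{d_1}$. Lemmas 1 and 2, applied term by term, give $\mathfrak G(\mathcal S)\le CHn\epsilon_n$.

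For $s\ge0$, define
$$Z_1(s)=\sup_{\theta,\ f\in\mathcal N_1}\big\|(P_n-P)[\tilde S(G_\theta)e^{isf}]\big\|,\qquad Z_2(s)=\sup_{f\in\mathcal N_1}|(P_n-P)e^{isf}|.$$
Both are nondecreasing in $s$, because $\mathcal N_1$ is closed under multiplication by numbers in $[0,1]$. For $\varphi,\varphi'\in\mathcal S$,
$$|\varphi\cos sf-\varphi'\cos sf'|^2\le2|\varphi-\varphi'|^2+8\bar S^2s^2|f-f'|^2,$$
and the same holds for the sine. Symmetrization and Sudakov–Fernique give $\mathbb EZ_1(s)\le C(H+\bar Ss)\epsilon_n$. Lemmas 1 and 2 give $\mathbb EZ_2(s)\le Cs\epsilon_n$.

These two variables have bounded differences $2HR/n$ and $2sR/n$, respectively. Therefore
$$\|Z_1(s)\|_{L^2}\le C(H+\bar Ss)\epsilon_n,\qquad\|Z_2(s)\|_{L^4}\le Cs\epsilon_n.\tag{9}$$

For each frequency $w$, we can write $w\cdot G_\theta=s_\theta(w)f$, where $f\in\mathcal N_1$ and $s_\theta(w)=\|W_D^\top w\|/M_D$. The Frobenius constraint and Jensen's inequality give
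$$\mathbb E\exp\big(\|W_D^\top g\|^2/(4M_D^2)\big)\le\sqrt2.$$
So $s_\theta(w)$ is stochastically dominated by $s_*=2\sqrt{V(1+Y)}/\ell$, where $Y$ is an independent standard exponential variable. The law of $s_*$ does not depend on $\theta$, and $\mathbb Es_*^4\le C/\ell^4$.

Fix the batch, and split (1) as $\tilde S(x)e^{iw\cdot x}+(S_q(0)+iw)e^{iw\cdot x}$. Monotonicity and Cauchy–Schwarz give
$$\sup_\theta\|\bar\xi_\theta-\mu_\theta\|\le\big(\mathbb E_{s_*}Z_1(s_*)^2\big)^{1/2}+C\Big(\bar S+\frac{\sqrt d}{\ell}\Big)\big(\mathbb E_{s_*}Z_2(s_*)^4\big)^{1/4}.$$
By Jensen's inequality, Fubini's theorem and (9), the expectation over the batch is at most $C\Lambda\epsilon_n$. By (2), the left side has bounded differences $C\Lambda R/n$. This proves (7) with the stated $r$. Inequality (8) follows from (2), and the proof ends as for Theorem 1(a). ∎

## S.3 A family of generators that overfits

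From now on $\sigma$ is the ReLU and $d,n\ge C_D$. In particular, $\rho_n\le R$.

**The code.** Let $Q$ be the largest power of two with $3Q\le d$. Let $b$ be the largest power of two not exceeding $\min\{Q/8,n\}$, so that $b\asymp\min\{d,n\}$. We use three objects.

- By the Gilbert–Varshamov argument, $\{\pm Q^{-1/2}\}^Q$ contains at least $e^{Q/8}\ge2^b$ points at pairwise Hamming distance at least $Q/4$. Choose such points $c_\alpha$, indexed by $\alpha\in\{0,1\}^b$.
- By volume comparison, the unit ball of $\mathbb R^{\log_2b}$ contains $\frac12$-separated points $\zeta_1,\dots,\zeta_b$.
- Let $U$ have $Q$ rows, listing each element of $\{\pm Q^{-1/2}\}^{\log_2b}$ equally often. Its columns are orthonormal, and Khintchine's inequality gives $\|U\zeta\|_1\ge\sqrt{Q/2}\,\|\zeta\|$.

Define
$$v(\alpha,j)=(Q^{-1/2}\mathbf 1_Q,\ c_\alpha,\ U\zeta_j,\ 0)\in\mathbb R^d.$$
The points $0$ and $\pm v(\alpha,j)$ have norm at most $\sqrt3$. Comparing the three blocks shows that they are $\frac12$-separated in $\ell_2$ and $(\sqrt d/8)$-separated in $\ell_1$.

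**The generators.** Let $m$ be a power of two with $N:=mb\le n$, and let $h>0$. The noise encodes four independent variables: a finitely supported $X\in\mathbb R^d$ with $\|X\|\le R_X$, a uniform sign $s$, and uniform indices $a\in[m]$ and $j\in[b]$.

For $y\in\{0,1\}^{m\times b}$ with rows $y_a$, put
$$G_y=X+sh\,v(y_a,j),\qquad G_\circ=X.$$
Let $\Theta$ consist of $\circ$ and all *balanced* $y$, meaning those with exactly $N/2$ ones.

**Lemma 4.** *These generators can be realized by depth-$D$ ReLU networks, with a common noise encoding and common layer bounds, such that*
$$B\prod_jM_j\le C_D(d^{D/2}R_X+h\Gamma),\qquad\Gamma=\sqrt m\,(\log_22m)^{2D-2}+(\log b)^{D/2}.$$

*Proof.* Call $B\prod_jM_j$ the cost of a family. We realize three summands on separate input blocks. By homogeneity, each can be normalized so that $B=M_1=\dots=M_{D-1}=1$. Stacking them then costs at most $3^{D/2}$ times the sum of their costs.

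The identity $x=\sigma(x)-\sigma(-x)$ realizes $X$ at cost at most $(2d)^{D/2}R_X$. It realizes $sU\zeta_j$ from the input $s\zeta_j$ at cost at most $(2\log_2b)^{D/2}$.

The remaining summand is the table $(s,a)\mapsto s(Q^{-1/2}\mathbf 1_Q,c_{y_a})$, which has $2m$ entries of norm $\sqrt2$. For $D=1$, one-hot inputs give cost $2\sqrt m$.

For $D\ge2$, put $p=\log_22m$ and encode $(s,a)$ as $(x,\sqrt p)$ with $x\in\{0,1\}^p$. Pass this nonnegative input through $D-2$ identity layers. The table has a Walsh expansion
$$\sum_{I\subset[p]}\hat c_I(-1)^{t_I},\qquad t_I=\sum_{i\in I}x_i,$$
and Parseval's identity gives $\sum_I\|\hat c_I\|\le2\sqrt m$. For integers $0\le t\le p$, we use the familiar ReLU representation of parity,
$$(-1)^t=1-2\sigma(t)+4\sum_{l=1}^{p-1}(-1)^{l+1}\sigma(t-l).$$
Each term, including the constant, uses one unit whose weight vector has norm at most $\sqrt{2p}$.

In a two-layer network $\sum_la_l\sigma(b_l\cdot z)$, rescaling the units makes the product of the Frobenius norms equal to $\sum_l\|a_l\|\|b_l\|$. Here that sum is at most $C\sqrt m\,p^{3/2}$. Including the input norm and the identity layers, the cost is at most
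$$C_D\sqrt m\,p^{(D+2)/2}\le C_D\sqrt m\,p^{2D-2}.$$
Multiplying the last two summands by $h$ proves the claim. ∎

Given $\gamma,\tau>0$, define
$$\eta=\frac1{16}\sqrt{\frac Nn},\qquad\lambda=\min\Big\{\gamma,\frac{\tau\eta}2\Big\},\qquad\varepsilon=\frac\lambda{100},\qquad\phi(x)=\tau\Big(x-\frac12+\eta\Big)-\lambda.$$
Note that $|\phi(0)|,|\phi(1)|\le\tau$.

**Lemma 5.** *Let $N\ge10^5$. Suppose that, for some unit vector $\nu$ and all $\alpha,j$,*
$$\|\mathbb E\xi(X)-\gamma\nu\|\le\varepsilon,\qquad\big\|\mathbb E\xi(X+sh\,v(\alpha,j))-(\gamma+\phi(\alpha_j))\nu\big\|\le\varepsilon.\tag{10}$$
*Suppose also that $\max\{\tau,\Delta\}\le\varepsilon\sqrt n$, where $\Delta$ is the diameter of the set of features of all generated points. Then the instance is $(\gamma,\tau\eta)$-hard.*

*Proof.* By (10), $|\|\mu_\circ\|-\gamma|\le\varepsilon\le\tau\eta/200$. Every balanced $y$ satisfies
$$\|\mu_y\|\ge\gamma+\tau\eta-\lambda-\varepsilon\ge\gamma+0.49\,\tau\eta.$$
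Thus $\theta^*=\circ$, we have $\sqrt\kappa\in[\gamma/2,2\gamma]$, and every balanced $y$ satisfies the first inequality in (6). It remains to find a balanced $y$ with small training loss.

Let $\pi$ be the empirical distribution of the pairs $(a,j)$, and put $e=\pi-N^{-1}\mathbf 1$. Each cell count has variance $V_0\ge n/(2N)\ge\frac12$ and fourth central moment at most $3V_0^2+V_0\le5V_0^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{V_0/5}$. Hence
$$\mathbb E\|e\|_1\ge\sqrt{N/(10n)}.$$
Bounded differences give $\mathrm{Var}\,\|e\|_1\le1/n$, and directly $\mathbb E\|e\|^2\le1/n$. So, with probability at least $0.98$,
$$\|e\|_1\ge4\eta,\qquad\|e\|_\infty\le10/\sqrt n.$$

Since $e$ sums to zero, its smallest $N/2$ entries sum to at most $-\|e\|_1/4\le-\eta$. Move from the indicator of these entries to its complement by swapping one pair of entries at a time. Each swap changes $\langle\pi,y\rangle$ by at most $20/\sqrt n$. We obtain a balanced $y$, depending only on the sampled indices, with
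$$|\langle\pi,y\rangle-(\tfrac12-\eta)|\le20/\sqrt n.$$

Condition on these indices. By (10), the mean of $\bar\xi_y$ is within $21\varepsilon$ of $(\gamma-\lambda)\nu$, and the mean of $\bar\xi_\circ$ is within $\varepsilon$ of $\gamma\nu$. Both vectors have variance at most $\Delta^2/n\le\varepsilon^2$. By Chebyshev's inequality, with conditional probability at least $0.98$,
$$\|\bar\xi_y\|\le\gamma-69\varepsilon,\qquad\|\bar\xi_\circ\|\ge\gamma-11\varepsilon.$$
By (3),
$$\widehat{\mathrm{KSD}}(y)\le(\gamma-69\varepsilon)^2<(\gamma-11\varepsilon)^2-\varepsilon^2\le\widehat{\mathrm{KSD}}(\circ).$$
Every empirical minimizer is therefore balanced. Finally,
$$\kappa-\widehat{\mathrm{KSD}}(\hat\theta)\ge(\gamma-\varepsilon)^2-(\gamma-69\varepsilon)^2\ge\gamma\lambda/2,$$
which is the second inequality in (6). ∎

## S.4 Proof of Theorem 3

**Parameters.** Take the largest power of two $m$ with $mb\le n$. Then $\eta\asymp1$ and $\Gamma\le C_DR/r$.

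Put $\tau=c_0h$ and $h=c_1r$. We first choose a small universal $c_0$, then a small $c_1$ depending on $D$, and finally the large constant $C_D$ in the theorem. We have $\varepsilon\asymp\min\{\gamma,h\}$. For any prescribed universal $C'$, these choices ensure that
$$C'h^2/\ell\le\varepsilon,\qquad C'\big(h+\sqrt{d+\log n}\big)\le\varepsilon\sqrt n,\qquad\varepsilon\ge ch/\sqrt d.\tag{11}$$
The first inequality uses $r^2/\ell\le\min\{\gamma,r\}$. The second uses that $n$ is large, that $\gamma\sqrt n\ge R\ge r$, and that $h\sqrt n\ge c_1R/(\log n)^{2D-2}$. The third uses $\gamma\ge R/\sqrt n\ge\rho_n/\sqrt{2d}$.

**Choice of $X$.** Let $\xi_0(x)=(-x+iw)e^{iw\cdot x}$ be the feature map of the standard Gaussian target. We find $X$ with $6h$-separated finite support such that
$$\|\mathbb E\xi_0(X)\|\le\varepsilon/2,\qquad R_X\le C\sqrt{d+\log n}.\tag{12}$$

Put $\vartheta=h/\sqrt d$, and let $c_2$ be a small universal constant. If $\vartheta>c_2$, take $X=0$. For large $d$, we have $\|\xi_0(0)\|\le\sqrt{2d}/\ell\le h^2/\ell$, so (11) gives (12).

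If $\vartheta\le c_2$, draw $J=\lceil48d/\varepsilon^2\rceil$ independent standard Gaussian points. By (11), $J\le n$ and $J\le Cd/\vartheta^2$. Each of the following fails with probability at most $1/4$.

- The average of $\xi_0$ over the points has norm at most $\varepsilon/2$. This follows from Markov's inequality, since $\xi_0$ has Gaussian mean zero and second moment at most $3d$.
- All points have norm at most $C\sqrt{d+\log n}$, by Gaussian concentration.
- The points are $6h$-separated. Bounding the Gaussian density by its maximum, the failure probability is at most $J^2(C\vartheta)^d\le Cd^2\vartheta^{-4}(C\vartheta)^d$. This is below $1/4$ for small $c_2$ and large $d$.

Fix points with all three properties, and let $X$ be uniform on them. In both cases, Lemma 4 and the assumption on $R$ give $B\prod_jM_j\le R$.

**Choice of the target.** Let $e_1$ be the first coordinate vector, and put $\nu_0=\mathbb E_X[e_1e^{iw\cdot X}]$. Since $R_X\le C\ell$, we have $\|\nu_0\|^2=\mathbb Ek(X,X')\ge c$, where $X'$ is an independent copy of $X$. Set $a_0=1/\|\nu_0\|\le C$ and $\nu=a_0\nu_0$.

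Call $x_*=x+sh\,v(\alpha,j)$, for $x\in\operatorname{supp}X$, a *center*, and assign it the value $\phi_*=\phi(\alpha_j)$. The centers and the support points are $(h/2)$-separated, and each center has only one such representation.

Fix a smooth function $\chi$ that equals one near zero and vanishes on $[1/25,\infty)$. Define
$$\psi(x)=a_0\sum_{x_*}\phi_*\,\langle e_1,x-x_*\rangle\,\chi(\|x-x_*\|^2/h^2),$$
$$q(x)\propto\exp\big(-\|x\|^2/2+a_0\gamma x_1+\psi(x)\big).$$
The summands of $\psi$ have disjoint supports. Hence $\|\nabla\psi\|\le C\tau$, and $\|\nabla^2\psi\|\le C\tau/h\le\frac12$ for small $c_0$. This gives the Hessian bounds on $\log q$. Moreover, $\nabla\psi$ vanishes on $\operatorname{supp}X$ and equals $a_0\phi_*e_1$ at each center.

Take $\mathcal X$ to be the ball of radius $R_X+2h\le\min\{R,C\ell\}$. Then $\bar S\le C\ell$, so (2) shows that $\xi$ is $C$-Lipschitz on $\mathcal X$. By (11), $\max\{\tau,\Delta\}\le\varepsilon\sqrt n$.

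**Verification of (10).** Write $\xi(x)=\xi_1(x)+\nabla\psi(x)e^{iw\cdot x}$, where
$$\xi_1(x)=(a_0\gamma e_1-x+iw)e^{iw\cdot x}.$$
Then $\mathbb E\xi(X)=\mathbb E\xi_1(X)=\gamma\nu+\mathbb E\xi_0(X)$, so (12) gives the first condition in (10).

For a unit vector $u$,
$$\partial_u^2\xi_1(x)=-\big[2i(w\cdot u)u+(w\cdot u)^2(a_0\gamma e_1-x+iw)\big]e^{iw\cdot x}.$$
On $\mathcal X$, its norm is at most $C(\ell^{-1}+(\gamma+\|x\|)\ell^{-2}+\sqrt d\,\ell^{-3})\le C/\ell$. Averaging over the sign $s$ cancels the first-order Taylor term. Thus, for $v=v(\alpha,j)$,
$$\|\mathbb E\xi_1(X+shv)-\mathbb E\xi_1(X)\|\le Ch^2/\ell.$$
The remaining term is $a_0\phi(\alpha_j)\,\mathbb E_{X,s}[e_1e^{iw\cdot(X+shv)}]$, which is within $C\tau h/\ell$ of $\phi(\alpha_j)\nu$. By (11) and (12), the total error is at most $\varepsilon$.

Lemma 5 now applies, and $\tau\eta\ge c_Dr$. ∎

## S.5 Proof of Theorem 4

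**Parameters.** Take $X=0$, and let $m$ be the largest power of two not exceeding $\min\{n/b,(\log b)^D\}$. Put $h=c_DR/\Gamma\le R$, with $c_D$ small enough that Lemma 4 gives $B\prod_jM_j\le R$. Put $\tau=h/1000$.

We have $\log_22m\le C_D\log\log d$ and $2mb/n\ge\min\{1,b(\log b)^D/n\}$. Therefore
$$\tau\eta\ge c_DR\,\frac{\sqrt{mb/n}}{\Gamma}\ge c_DR\,\frac{\min\{\sqrt{b/n},(\log n)^{-D/2}\}}{(\log\log d)^{2D-2}}\ge c_Dr.$$

**Choice of the kernel.** Let $\delta=h\sqrt d/16$, and define
$$f_0(x)=\gamma+\sum_{s,\alpha,j}\phi(\alpha_j)\big(1-\|x-sh\,v(\alpha,j)\|_1/\delta\big)_+ .$$
By the $\ell_1$ separation of the code, at most one summand is nonzero at any point. Thus $f_0(0)=\gamma$ and $f_0(sh\,v(\alpha,j))=\gamma+\phi(\alpha_j)$. The $\ell_1$-Lipschitz constant of $f_0$ is at most $\tau/\delta\le1/(4\sqrt d)$.

Multiply $f_0$ by a slowly decaying cutoff and mollify. This gives a smooth compactly supported $f$ with $|f|\le\gamma+\tau$ and $\ell_1$-Lipschitz constant at most $1/(2\sqrt d)$. We can also arrange that $|f-f_0|\le\varepsilon/2$ at every generated point.

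For $T>0$, take $q=N(Te_1,I_d)$ and $k(x,y)=f(x)f(y)/T^2$. A feature map for $u_q$ is
$$\xi(x)=f(x)e_1+\frac{\nabla f(x)-xf(x)}{T}\in\mathbb R^d.$$
The last term tends to zero in $C^1(\mathbb R^d)$ as $T\to\infty$. For large $T$, we therefore have, everywhere,
$$\|\xi-fe_1\|\le\varepsilon/2,\qquad\|\xi(x)-\xi(y)\|\le\|x-y\|_1/\sqrt d\le\|x-y\|.\tag{13}$$

**Verification.** Inequality (13) gives the bound on $\omega$, and it gives (10) with $\nu=e_1$. Also $\Delta\le3\tau$, while
$$\varepsilon\sqrt n\ge\min\{R/100,\ \tau\sqrt N/3200\}\ge3\tau,$$
because $N\ge b$ is large. By Lemma 5, the instance is $(\gamma,r)$-hard.

If $\gamma=R$, then $\|\xi\|\le2R$. Together with (13), this gives $K=4R^2$ and $L=2R/\sqrt d$. Since $r\le R$, both lower bounds in (6) are at least $c_DRr=\frac12c_DL\sqrt d\,r$. ∎
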